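\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Bdiag}{Bdiag}
\DeclareMathOperator{\OffBdiag}{OffBdiag}
\newcommand{\bsmat}{\left[\begin{smallmatrix}}
\newcommand{\esmat}{\end{smallmatrix}\right]}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cL}{\mathcal L}
\newcommand{\sE}{\mathsf E}\newcommand{\sF}{\mathsf F}
\newcommand{\sI}{\mathsf I}\newcommand{\sK}{\mathsf K}
\newcommand{\sM}{\mathsf M}\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}\newcommand{\sR}{\mathsf R}
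\newcommand{\sY}{\mathsf Y}\newcommand{\hK}{\widehat{\mathsf K}}
\newcommand{\E}{\mathbb E}\newcommand{\ii}{\mathrm i}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Cubic Algorithms for Operator Scaling and Non-Orthogonal Joint Block Diagonalization of Polynomially Conditioned Matrix Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of $m$ matrices of order $n$ is called balanced if $\sum_i(A_iA_i^*+A_i^*A_i)=I$. Suppose that a given set can be balanced by a congruence with condition number at most $\kappa$. We show that a randomized algorithm balances it to accuracy $\epsilon$ with $m\log^{O(1)}(mn\kappa/\epsilon)$ products, inversions and Hermitian eigenvalue decompositions of order $O(n)$, in exact arithmetic. No spectral gap is assumed. The same bound holds for operator scaling whenever a doubly stochastic scaling with condition numbers at most $\kappa$ exists. For real sets that can be balanced in this way, we then compute a non-orthogonal joint block diagonalization with the maximum number of blocks and relative residual $\epsilon$. The solution need not be unique. The cost grows by a factor polylogarithmic in $1/\sigma$, where $\sigma$ is a lower bound for the nonzero singular values of $Z\mapsto(B_iZ-Z^TB_i)_i$ on the balanced set $\{B_i\}$. For polynomially bounded $\kappa$, $1/\sigma$ and $1/\epsilon$, this is $mn^3$ flops up to logarithmic factors, compared with order $n^6$ for the algebraic method of Cai and Liu.
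\end{abstract}

\section{Introduction}
Joint block diagonalization asks for one congruence that splits several matrices into diagonal blocks of common sizes. It is a special block term decomposition of a tensor \cite{DL} and a basic step in independent subspace analysis \cite{CaiLi}. This paper is about its cost. We start with two definitions and then state the problems to be solved.

\begin{definition}
A \emph{partition} of $n$ is a list $\tau_n=(n_1,\dots,n_t)$ of positive integers with sum $n$. For a matrix $A$ of order $n$, $\Bdiag_{\tau_n}(A)$ keeps the consecutive diagonal blocks of orders $n_1,\dots,n_t$, and $\OffBdiag_{\tau_n}(A)$ keeps all other entries. If the latter vanishes, $A$ is \emph{$\tau_n$-block diagonal}.
\end{definition}

\begin{definition}
Let $\cA=\{A_i\}_{i=1}^m\subset\mathbb F^{n\times n}$, where $\mathbb F=\mathbb R$ or $\mathbb C$. Write
\[
S^*\cA S=\{S^*A_iS\}_{i=1}^m,\qquad \|\cA\|^2=\sum_i\|A_i\|_F^2,\qquad D(\cA)=\sum_i(A_iA_i^*+A_i^*A_i).
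\]
The set is \emph{balanced} if $D(\cA)=I$. It is \emph{$\kappa$-balanceable} if $S^*\cA S$ is balanced for some $S\in\mathbb F^{n\times n}$ with $\cond(S)=\|S\|_2\|S^{-1}\|_2\le\kappa$, and \emph{balanceable} if this holds for some $\kappa$.
\end{definition}

\noindent\textbf{The non-orthogonal general joint block diagonalization (NOGJBD) problem.} For a real set $\cA$, find a partition $\tau_n$ with as many parts as possible and a real nonsingular $W$ such that every $W^TA_iW$ is $\tau_n$-block diagonal. As in \cite{CL}, a computed solution is normalized by $\Bdiag_{\tau_n}(W^TW)=I$ and is judged by
\[
f(\tau_n,W)=\sum_i\|\OffBdiag_{\tau_n}(W^TA_iW)\|_F^2 .
\]

\noindent\textbf{The balancing problem.} Find $S$ such that $S^*\cA S$ is balanced.

\medskip
\noindent\textbf{The operator scaling problem.} Find $S_1,S_2$ such that the matrices $B_i=S_1^*A_iS_2$ are \emph{doubly stochastic}, that is, $\sum_iB_iB_i^*=\sum_iB_i^*B_i=I$.

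\medskip
Cai and Liu \cite{CL} reduce the NOGJBD problem to the null space $\mathscr N(\cA)$, or with noisy data to a near-null space, of the linear map
\[
\cL_{\cA}Z=\{A_iZ-Z^TA_i\}_{i=1}^m .
\]
Their method extends that of Maehara and Murota \cite{MM} for orthogonal $W$. The same null space is used by Wilson \cite{Wilson} over finite fields and by Fang, Huang and Huang \cite{FHH}. The singular value decomposition of $\cL_{\cA}$ takes $O(n^6)$ flops for fixed $m$, and in the remarks on their first algorithm Cai and Liu ask how the structure of this map can be used to lower the cost. Cai and Li \cite{CaiLi} use Lanczos bidiagonalization, for which the standard bounds are polynomial in the reciprocal of a singular value gap. Cheaper methods work with the eigenvectors of one pencil or one matrix polynomial \cite{Nion,CCS}, and they rely on that single eigenvalue problem to distinguish the blocks. For blocks of order one, see He and Kressner \cite{HK}.

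Operator scaling was introduced by Gurvits \cite{Gurvits}. His alternating method takes time polynomial in $1/\epsilon$ for accuracy $\epsilon$ \cite{GGOW}; overrelaxed variants are studied in \cite{ESTU}. Kwok, Lau and Ramachandran \cite{KLR} prove fast convergence under a spectral gap condition. Without such a condition, polynomial dependence on $\log(1/\epsilon)$ is attained by the box-constrained Newton method of Allen-Zhu, Garg, Li, Oliveira and Wigderson \cite{AGLOW} and by interior point methods \cite{HNW}. Each of their steps solves a convex program or a linear system in order $n^2$ unknowns. For the commutative case, matrix scaling, the Newton step was made nearly linear in \cite{CMTV,ALOW}. This gave nearly linear algorithms with logarithmic dependence on the accuracy and on the condition number of the scaling. A related result for frames is in \cite{JLT}. We know of no earlier bound of this type for operator scaling.

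We measure cost in \emph{matrix operations}. One such operation is a product, an inversion or a Hermitian eigenvalue decomposition of complex matrices of order $O(n)$, or $O(n^2)$ scalar operations, including random draws. In the usual accounting, also used in \cite{CL}, it costs $O(n^3)$ flops.

There are three contributions. First, a $\kappa$-balanceable set is balanced to accuracy $\epsilon$, with failure probability $p$, in $m\log^{O(1)}(mn\kappa/(\epsilon p))$ matrix operations. The same bound holds for operator scaling if a solution with condition numbers at most $\kappa$ exists (Theorems~\ref{thm:bal} and~\ref{thm:os}). Second, after balancing, an $\ell$-dimensional near-null space of $\cL$ is found in $\ell m$ matrix operations up to logarithmic factors, for any fixed relative accuracy and with no gap assumption (Theorem~\ref{thm:svd}). This answers the question of Cai and Liu for balanceable sets, provided the congruence is applied first. Third, the NOGJBD problem of a $\kappa$-balanceable set is solved to relative residual $\epsilon$ in $m\log^{O(1)}(mn\kappa/(\sigma\epsilon p))$ matrix operations, where $\sigma$ is a lower bound for the nonzero singular values of $\cL$ after balancing (Theorem~\ref{thm:main}). Blocks may be repeated, and no linear combination of the matrices needs to be definite or even nonsingular.

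The outer iteration is the Newton method of \cite{CMTV,ALOW,AGLOW}. The passage from arbitrary to orthogonal congruences is the principle of Kempf and Ness \cite{KN}, which \cite{AGLOW} uses for orbit problems. The new part is the implementation of the Newton step. It draws on repeated powering of a random walk \cite{PS,MRSV}, sampling of walks \cite{CCLPT}, leverage scores \cite{SS} and multilevel splittings \cite{BPX}. Here the walk runs on the unitary group. The key fact is that a suitable averaged leverage grows by at most $2$ when the walk is raised to any power (Lemma~\ref{lem:power}). Hence nearly the same number of unitary matrices suffices at every level.

Section~\ref{sec:lap} develops the Newton step. Section~\ref{sec:bal} treats balancing and operator scaling, and section~\ref{sec:jbd} treats the NOGJBD problem. Section~\ref{sec:con} discusses the limits of the results.

\medskip
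\noindent\textbf{Notation.} The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The Hermitian matrices of order $d$ form a real Euclidean space $\mathbb H_d$ of dimension $d^2$, with $\ip XY=\tr(XY)$. For a linear operator $\sK$ on a Euclidean space of matrices, $\sK^T$ is its adjoint and $\|\sK\|$ its operator norm. The identity operator is $\sI$, the semidefinite order is $\preceq$, and $\|X\|_{\sK}^2=\ip X{\sK X}$. The failure probability $p$ always lies in $(0,1/2]$. In each statement, $\tO(x)$ means $O(x\log^c\Xi)$ for an absolute constant $c$. Here $\Xi$ is the largest of the order of the matrices, their number, the scalar parameters and the reciprocals of those parameters. Bounds such as $\kappa$ and $\sigma$ are part of the input.

\section{On quadratic problems with commutators}\label{sec:lap}
Let $H_1,\dots,H_k\in\mathbb H_d$ and $\delta>0$. With $[H,X]=HX-XH$, define operators on $\mathbb H_d$ by
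\begin{equation}\label{eq:K}
\Delta X=\sum_{i=1}^k[H_i,[H_i,X]],\qquad \sK=\Delta+\delta\sI .
\end{equation}
Then $\ip X{\Delta X}=\sum_i\|[H_i,X]\|_F^2$. Our aim is to approximately minimize $\ip CX+\|X\|_{\sK}^2$ over a ball in the spectral norm. We first study random products of unitary matrices, then build a multilevel splitting from them, and finally carry out the minimization.

We use the following form of the matrix Freedman inequality \cite[Corollary~1.3]{Tropp}. Let $\sY_t$ be a finite martingale difference sequence of $N\times N$ matrices. Suppose that $\|\sY_t\|\le b$, and that $\sum_t\E_{t-1}\sY_t\sY_t^T$ and $\sum_t\E_{t-1}\sY_t^T\sY_t$ both have norm at most $v$, almost surely. Then for $a>0$,
\begin{equation}\label{eq:freedman}
\Big\|\sum_t\sY_t\Big\|\le\sqrt{2va}+\tfrac23ba\quad\text{with probability at least }1-2Ne^{-a}.
\end{equation}
In this section $N=d^2$.

\subsection{Random products of unitary matrices}
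For a unitary $U$ put $\pi(U)X=UXU^*$ and $\partial_U=\sI-\pi(U)$. The operator $\pi(U)$ is orthogonal on $\mathbb H_d$, so
\[
\partial_U^T=\partial_{U^*},\qquad \partial_U^T\partial_U=\partial_U\partial_U^T=2\sI-\pi(U)-\pi(U)^T .
\]

\begin{definition}
A \emph{level} is a list of unitary matrices $U_1,\dots,U_r$ together with a shift $s>0$. Its \emph{step} is the random matrix $U$ that equals $I$ with probability $1/2$ and each of $U_j,U_j^*$ with probability $1/(4r)$. Its operators are
\[
\Phi=\E\pi(U),\qquad \sK_\circ=\sI-\Phi+s\sI=\frac1{4r}\sum_{j=1}^r\partial_{U_j}^T\partial_{U_j}+s\sI .
\]
The level is \emph{$(\theta,\beta)$-bounded} if $\|\E\,\partial_U\sK_\circ^{-1}\partial_U^T\|\le\theta$, and $\|\partial_U\sK_\circ^{-1}\partial_U^T\|\le\beta$ for every value of $U$.
\end{definition}

Note that $\Phi$ is symmetric and $0\preceq\Phi\preceq\sI$.

\begin{lemma}\label{lem:power}
Let $V=V_1\cdots V_q$ be a product of independent steps of a $(\theta,\beta)$-bounded level, where $\theta\ge2$. Put $\hK=\sI-\Phi^q+qs\sI$ and $\Lambda_V=\partial_V\hK^{-1}\partial_V^T$. Then $\|\E\Lambda_V\|\le\theta+2$. Moreover, for $a>0$, with probability at least $1-2Ne^{-a}$,
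\begin{equation}\label{eq:tail}
\|\Lambda_V\|^{1/2}\le3+\sqrt{2\theta a}+\tfrac43a\sqrt{\beta/q}.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le x\le1$ we have
\[
1-(1-x)^q+qs\ge\frac{qx}{1+qx}+qs\ge\frac{q(x+s)}{1+q(x+s)} .
\]
Applied to the eigenvalues of $\sI-\Phi$, this gives
\begin{equation}\label{eq:inv}
\hK^{-1}\preceq\sI+q^{-1}\sK_\circ^{-1}.
\end{equation}
Let $\sE=\pi(V)-\Phi^q$. Then $\E\sE=0$ and $\partial_V=(\sI-\Phi^q)-\sE$. Telescoping yields
\[
\sE\sK_\circ^{-1/2}=\sum_{t=1}^q\sY_t,\qquad
\sY_t=\pi(V_1\cdots V_{t-1})\big(\pi(V_t)-\Phi\big)\Phi^{q-t}\sK_\circ^{-1/2},
\]
and the $\sY_t$ are martingale differences. The operators $\Phi$ and $\sK_\circ$ commute, and $\pi(U)-\Phi=\E\partial_U-\partial_U$. Hence $\|\sY_t\|\le2\sqrt\beta$. Since centering decreases a second moment,
\[
\E\,(\pi(U)-\Phi)\Phi^{2(q-t)}\sK_\circ^{-1}(\pi(U)-\Phi)^T\preceq\E\,\partial_U\sK_\circ^{-1}\partial_U^T\preceq\theta\sI .
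\]
The last bound is unchanged by conjugation with the orthogonal operator $\pi(V_1\cdots V_{t-1})$. Therefore
\begin{equation}\label{eq:var}
\E_{t-1}\sY_t\sY_t^T\preceq\theta\sI,\qquad
\E_{t-1}\sY_t^T\sY_t=\Phi^{2(q-t)}(\sI-\Phi^2)\sK_\circ^{-1}\preceq2\sI .
\end{equation}
Now $\E\sE\sE^T=\sI-\Phi^{2q}\preceq\sI$, so \eqref{eq:inv} and \eqref{eq:var} give
\[
\E\Lambda_V=(\sI-\Phi^q)^2\hK^{-1}+\E\,\sE\hK^{-1}\sE^T
\preceq2\sI+\frac1q\sum_t\E\sY_t\sY_t^T\preceq(\theta+2)\sI .
\]
Finally, $\|\sE\|\le2$ and \eqref{eq:inv} imply $\|\partial_V\hK^{-1/2}\|\le1+2+q^{-1/2}\|\sum_t\sY_t\|$. Apply \eqref{eq:freedman} with $v=q\theta$ and $b=2\sqrt\beta$.
\end{proof}

\subsection{A multilevel splitting}
In this subsection $\|H_i\|_2\le1$ and $\delta\le1$. Level $0$ consists of the Cayley transforms $U_i=2(I-\ii H_i)^{-1}-I$ and the shift $s_0=\delta/(4k)$. The operators of level $j$ are denoted by $\Phi_j$ and $\sK_j$. Since
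\[
[U_i,X]=2\ii(I-\ii H_i)^{-1}[H_i,X](I-\ii H_i)^{-1},
\]
we have $\|[H_i,X]\|_F\le\|[U_i,X]\|_F\le2\|[H_i,X]\|_F$. Thus
\begin{equation}\label{eq:cayley}
k\sK_0\preceq\sK\preceq4k\sK_0 .
\end{equation}
Set
\[
J=\lceil\log_2(4k/\delta)\rceil,\qquad \alpha=\frac1{4J},\qquad a=\Big\lceil c_0\log\frac{dk}{\delta p}\Big\rceil,
\]
\[
\bar\theta=4(k+J),\qquad \beta=64a\bar\theta,\qquad q=64a^2,\qquad r=16a\beta/\alpha^2 .
\]
The absolute constant $c_0$ is taken so large that
\begin{equation}\label{eq:a}
2NJ(r+2)e^{-a}\le p,\qquad 2Ne^{-a}\le\alpha s_0/2 .
\end{equation}
For $0\le j<J$, level $j+1$ consists of $r$ independent products, each of $q$ independent steps of level $j$, and the shift $s_{j+1}=qs_j/2$. The products are multiplied out and stored. The construction takes $O(k+Jqr)=\tO(k)$ matrix operations, and $s_J\ge1$.

\begin{lemma}\label{lem:chain}
Let $\hK_j=\sI-\Phi_j^q+qs_j\sI$. With probability at least $1-p$,
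\begin{equation}\label{eq:chain}
(1-\alpha)\hK_j\preceq2\sK_{j+1}\preceq(1+\alpha)\hK_j\qquad(0\le j<J).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_j=(1-\alpha)^{-2j}(2k+2j)$. Since $(1-\alpha)^{-2J}\le2$, we have $2\le\theta_j\le\bar\theta$. Along with \eqref{eq:chain} we prove that level $j$ is $(\theta_j,\beta)$-bounded. Level $0$ is $(2k,4k)$-bounded, because $\partial_{U_i}^T\partial_{U_i}\preceq4k\sK_0$.

Condition on a $(\theta_j,\beta)$-bounded level $j$, and let $V$ be one of the products drawn from it. The right side of \eqref{eq:tail} is at most
$(1+\sqrt2)\sqrt{a\bar\theta}+\sqrt\beta/6\le\sqrt\beta/2$.
Call $V$ \emph{good} if $\|\Lambda_V\|\le\beta/4$. This fails with probability at most $2Ne^{-a}$. Note that
\[
\|\Lambda_V\|=\|\hK_j^{-1/2}\partial_V^T\partial_V\hK_j^{-1/2}\|=\|\Lambda_{V^*}\|,
\]
and that $V^*$ has the same distribution as $V$. Let $(\sF,\mu)$ be either of the pairs
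\[
\Big(\tfrac12\hK_j^{-1/2}\partial_V^T\partial_V\hK_j^{-1/2},\ 1\Big),\qquad
\Big(\tfrac12(\Lambda_V+\Lambda_{V^*}),\ \theta_j+2\Big).
\]
In both cases $\sF\succeq0$ and $\|\E\sF\|\le\mu$, the second by Lemma~\ref{lem:power}. Also $\|\sF\|\le\beta$ if $V$ is good, and $\|\sF\|\le4/(qs_j)\le1/s_0$ always.

Let $\sF'=\sF$ if $V$ is good, and $\sF'=0$ otherwise. By \eqref{eq:a}, $\|\E\sF-\E\sF'\|\le\alpha/2$. Apply \eqref{eq:freedman} to the $r$ independent copies of $\sF'-\E\sF'$, with $b=\beta$ and $v=r\beta\mu$. Except with probability $2Ne^{-a}$, their mean has norm at most $\alpha\sqrt{\mu/8}+\alpha^2/24\le\alpha\mu/2$. Thus, except with probability $2N(r+2)e^{-a}$, all $r$ products are good, and for both pairs the sample mean of $\sF$ is within $\alpha\mu$ of $\E\sF$.

For the first pair this is \eqref{eq:chain}, since $\frac12\E\partial_V^T\partial_V=\sI-\Phi_j^q$. In particular $\sK_{j+1}^{-1}\preceq\frac2{1-\alpha}\hK_j^{-1}$. Let $U$ be the step of level $j+1$. The estimate for the second pair and the goodness of the products give
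\[
\|\E\,\partial_U\sK_{j+1}^{-1}\partial_U^T\|\le\frac{1+\alpha}{1-\alpha}(\theta_j+2)\le\theta_{j+1},\qquad
\|\partial_U\sK_{j+1}^{-1}\partial_U^T\|\le\frac2{1-\alpha}\cdot\frac\beta4\le\beta .
\]
This completes the induction. By \eqref{eq:a}, the failure probabilities sum to at most $p$.
\end{proof}

Define
\[
\sP_j=\frac1q\sum_{t=0}^{q-1}\Phi_j^t,\qquad \sQ_j=\sP_0\sP_1\cdots\sP_{j-1},\qquad w_j=8k(2/q)^j(1+s_j),
\]
with $\sQ_0=\sI$. The operators $\sP_j$, $\sQ_j$ and $\sQ_j^T$ can be applied in $\tO(k)$ matrix operations. They are averages of unitary conjugations, so they do not increase the spectral norm.

\begin{lemma}\label{lem:split}
Assume \eqref{eq:chain}, and let $\Gamma=16q(J+1)$.
\begin{enumerate}
\item[(1)] For $X\in\mathbb H_d$ and $0\le j\le J$, we have $\|\sQ_jX\|_{\sK}^2\le w_j\|X\|_F^2$.
\item[(2)] Every $Y\in\mathbb H_d$ can be written as $Y=\sum_{j=0}^J\sQ_jY_j$ with $Y_j\in\mathbb H_d$,
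\[
\|Y_j\|_2\le2\|Y\|_2,\qquad\sum_{j=0}^Jw_j\|Y_j\|_F^2\le\Gamma\|Y\|_{\sK}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $0\preceq\sP_j\preceq\sI$ and $\hK_j=q(\sP_j(\sI-\Phi_j)+s_j\sI)$. All these operators commute, so $\sP_j\sK_j\sP_j\preceq\hK_j/q$ and $\sP_j\hK_j\sP_j\preceq q\sK_j$. By \eqref{eq:chain},
\[
\sP_j\sK_j\sP_j\preceq\frac{2}{q(1-\alpha)}\sK_{j+1},\qquad
\sP_j\sK_{j+1}\sP_j\preceq\frac{q(1+\alpha)}2\sK_j .
\]
Iterating these inequalities, we obtain
\begin{equation}\label{eq:two}
\sQ_j^T\sK_0\sQ_j\preceq2(2/q)^j\sK_j,\qquad \sQ_j\sK_j\sQ_j^T\preceq2(q/2)^j\sK_0 .
\end{equation}
The first of them, with \eqref{eq:cayley} and $\sK_j\preceq(1+s_j)\sI$, proves (1).

For (2), put $Y_j=(\sI-\sP_j^2)\sQ_j^TY$ for $j<J$, and $Y_J=\sQ_J^TY$. For $j<J$ we have $\sQ_jY_j=(\sQ_j\sQ_j^T-\sQ_{j+1}\sQ_{j+1}^T)Y$, so the sum telescopes to $Y$. Clearly $\|Y_j\|_2\le2\|Y\|_2$. Next,
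\[
(\sI-\sP_j^2)^2\preceq2(\sI-\sP_j)\preceq q(\sI-\Phi_j),\qquad(\sI-\sP_j^2)^2\preceq\sI .
\]
It follows that $(1+s_j)\|Y_j\|_F^2\le q\|\sQ_j^TY\|_{\sK_j}^2$ for $j<J$. This holds for $j=J$ too, because $s_J\ge1$. The second inequality in \eqref{eq:two} now gives
$w_j\|Y_j\|_F^2\le16qk\|Y\|_{\sK_0}^2\le16q\|Y\|_{\sK}^2$.
\end{proof}

\subsection{Minimizing over a spectral norm ball}
The splitting controls both norms at once. The constrained problem therefore separates into $J+1$ problems with explicit solutions.

\begin{theorem}\label{thm:box}
Let $\sK$ be as in \eqref{eq:K}, with $\|H_i\|_2\le h$ and $0<\delta\le h^2$. There is a number $\gamma=\tO(1)$, determined by $d,k,h,\delta,p$, and a randomized construction that provides the following with probability at least $1-p$.
\begin{enumerate}
\item[(1)] A procedure that, given any $C\in\mathbb H_d$, returns $X\in\mathbb H_d$ with $\|X\|_2\le\frac12$ and
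\[
\ip CX+\|X\|_{\sK}^2\le\frac1\gamma\min_{\|Y\|_2\le1/2}\big(\ip CY+\|Y\|_{\sK}^2\big).
\]
\item[(2)] A procedure that applies a symmetric operator $\sM$ with $\gamma^{-1}\sK^{-1}\preceq\sM\preceq\sK^{-1}$.
\end{enumerate}
The construction and each call take $\tO(k)$ matrix operations.
\end{theorem}

\begin{proof}
Dividing $\sK$ and $C$ by $h^2$, we may take $h=1$. Assume \eqref{eq:chain}, put $\gamma=(J+1)\Gamma$, and let
\[
\psi(X_0,\dots,X_J)=\sum_{j=0}^J\Big(\ip{\sQ_j^TC}{X_j}+(J+1)w_j\|X_j\|_F^2\Big).
\]
If $X=\sum_j\sQ_jX_j$, then Lemma~\ref{lem:split}(1) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:psi1}
\ip CX+\|X\|_{\sK}^2\le\psi(X_0,\dots,X_J).
\end{equation}
If $Y$ is split as in Lemma~\ref{lem:split}(2), then
\begin{equation}\label{eq:psi2}
\psi(Y_0/\gamma,\dots,Y_J/\gamma)\le\gamma^{-1}\big(\ip CY+\|Y\|_{\sK}^2\big).
\end{equation}

For (1), minimize $\psi$ subject to $\|X_j\|_2\le\rho:=1/(2J+2)$ for all $j$. The minimizing $X_j$ is obtained from $-\sQ_j^TC/(2(J+1)w_j)$ by clipping its eigenvalues to $[-\rho,\rho]$. Return $X=\sum_j\sQ_jX_j$, which has $\|X\|_2\le\frac12$. When $\|Y\|_2\le\frac12$, the point in \eqref{eq:psi2} is feasible. So (1) follows from \eqref{eq:psi1} and \eqref{eq:psi2}.

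For (2), let $\sM=\sum_j\sQ_j\sQ_j^T/((J+1)w_j)$. The unconstrained minimum of $\psi$ is $-\frac14\ip C{\sM C}$. By \eqref{eq:psi1} and \eqref{eq:psi2}, it lies between $-\frac14\ip C{\sK^{-1}C}$ and $-\frac1{4\gamma}\ip C{\sK^{-1}C}$ for every $C$.
\end{proof}

\section{Solving the balancing and operator scaling problems}\label{sec:bal}
We first express balancing as a minimization problem, then minimize by a Newton method, and finally convert the error in the objective into an error in the matrices. Matrices of order $n$ have entries in $\mathbb F$. For $\mathbb F=\mathbb R$, Hermitian means symmetric and unitary means orthogonal.

\subsection{The objective function}
For nonsingular $S$ let
\[
\varphi_{\cA}(S)=\|S^*\cA S\|^2-\log\det(SS^*).
\]
This depends only on $G=SS^*$. Let $\cB=S^*\cA S$, and let $X$ be Hermitian with eigenvalues $x_j$ and orthonormal eigenvectors $u_j$. Put $c_{jk}=\sum_i|u_j^*B_iu_k|^2$ and $y_{jk}=x_j+x_k$. Expanding in this basis gives
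\begin{align}
\varphi_{\cA}(Se^{X/2})-\varphi_{\cA}(S)&=\ip{D(\cB)-I}X+\sum_{j,k}c_{jk}\big(e^{y_{jk}}-1-y_{jk}\big),\label{eq:exp}\\
h_{\cB}(X):=\sum_i\|B_iX+XB_i\|_F^2&=\sum_{j,k}c_{jk}y_{jk}^2 .\notag
\end{align}
In particular, $t\mapsto\varphi_{\cA}(Se^{tX/2})$ is convex, and every minimizer of $\varphi_{\cA}$ balances $\cA$. Since $y^2/3\le e^y-1-y\le y^2$ for $|y|\le1$, we also have, for $\|X\|_2\le\frac12$,
\begin{equation}\label{eq:model}
\tfrac13h_{\cB}(X)\le\varphi_{\cA}(Se^{X/2})-\varphi_{\cA}(S)-\ip{D(\cB)-I}X\le h_{\cB}(X).
\end{equation}
The next lemma is a quantitative form of the Kempf--Ness theorem for congruence.

\begin{lemma}\label{lem:KN}
Suppose that $\cB=S_\circ^*\cA S_\circ$ is balanced. For every nonsingular $S$ there is a unitary $Q$ such that
\[
\|S^*\cA S-Q^*\cB Q\|^2\le\varphi_{\cA}(S)-\varphi_{\cA}(S_\circ).
\]
Consequently $S_\circ$ minimizes $\varphi_{\cA}$, and any two congruent balanced sets are unitarily congruent.
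\end{lemma}

\begin{proof}
By the polar decomposition, $S=S_\circ e^{X/2}Q$ with $X$ Hermitian and $Q$ unitary. The left side equals $\sum c_{jk}(e^{y_{jk}/2}-1)^2$. Now use \eqref{eq:exp} at $S_\circ$, together with
\[
e^y-1-y-(e^{y/2}-1)^2=2(e^{y/2}-1-y/2)\ge0 .
\]
If $S$ also balances $\cA$, then both matrices are minimizers and the right side is zero.
\end{proof}

For a unit vector $v$, the map $\cB\mapsto(v^*D(\cB)v)^{1/2}$ is a seminorm bounded by $\sqrt2\|\cB\|$. Hence
\begin{equation}\label{eq:near}
\|D(\cB)-I\|_2\le4\eta\quad\text{and}\quad D(\cB)\succeq\tfrac14I
\end{equation}
whenever $\cB$ is within distance $\eta\le\frac14$ of a balanced set. Also, for $\cB=S^*\cA S$ we have $v^*D(\cB)v\le2\|\cA\|^2\|S\|_2^2\|Sv\|_2^2$, so
\begin{equation}\label{eq:cond}
\lambda_{\min}(D(\cB))^{1/2}\,\cond(S)\le\sqrt2\,\|\cA\|\,\|S\|_2^2 .
\end{equation}
These bounds give a simple sufficient condition for our standing assumption.

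\begin{lemma}\label{lem:mu}
If $\mu=\min\{(\sum_i|x^*A_ix|^2)^{1/2}:x\in\mathbb F^n,\ \|x\|_2=1\}$ is positive, then $\cA$ is $(\|\cA\|/\mu)$-balanceable.
\end{lemma}

\begin{proof}
If $\lambda_j$ are the eigenvalues of $SS^*$, then $\varphi_{\cA}(S)\ge\sum_j(\mu^2\lambda_j^2-\log\lambda_j)$. So a minimizer $S$ exists, and $\cB=S^*\cA S$ is balanced. For a unit vector $v$ with $\|Sv\|_2=\|S\|_2$,
\[
1=v^*D(\cB)v\ge2\sum_i|v^*B_iv|^2\ge2\mu^2\|S\|_2^4 .
\]
Now apply \eqref{eq:cond}.
\end{proof}

\begin{remark}
The lemma applies whenever some linear combination of the $A_i$ is positive definite, for example a nonsingular covariance matrix. Positivity of $\mu$ also appears as a hypothesis in \cite{CaiLi}. Direct sums and congruent copies of balanceable sets are balanceable. Since $n_j$ generic quadratic forms in $n_j$ variables have no common nonzero root, the noiseless Gaussian model of \cite{CL} is almost surely balanceable when $m\ge\max_jn_j$.
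\end{remark}

\subsection{The Newton method}
To bring $h_{\cB}$ into the form \eqref{eq:K}, take $d=2n$, $k=2m$ and
\begin{equation}\label{eq:dil}
H_i=\tfrac12\bsmat0&B_i\\B_i^*&0\esmat,\qquad H_{m+i}=\tfrac12\bsmat0&B_i^*\\B_i&0\esmat .
\end{equation}
For $\widehat X=\bsmat X_{11}&X_{12}\\X_{21}&X_{22}\esmat\in\mathbb H_{2n}$, the off-diagonal blocks of the commutators give
\begin{equation}\label{eq:dilform}
\ip{\widehat X}{\Delta\widehat X}\ge\frac12\sum_i\big(\|B_iX_{11}-X_{22}B_i\|_F^2+\|B_iX_{22}-X_{11}B_i\|_F^2\big),
\end{equation}
with equality when $X_{12}=0$.

\begin{lemma}\label{lem:step}
Let $\|B_i\|_2\le h$, let $0<\delta\le h^2$, and let $C$ be Hermitian. In $\tO(m)$ matrix operations one can compute a Hermitian $X$ such that, with probability at least $1-p$, $\|X\|_2\le\frac12$ and
\[
\ip CX+h_{\cB}(X)\le\frac1{3\gamma}\Big(\ip CY+\tfrac13h_{\cB}(Y)+\delta n\Big)
\]
for all Hermitian $Y$ with $\|Y\|_2\le\frac12$. Here $\gamma$ is as in Theorem~\ref{thm:box}.
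\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:box}(1) to \eqref{eq:dil} and $\widehat C=\frac12\diag(C,-C)$. From the output $\widehat X$ form $X=\frac12(X_{11}-X_{22})$. Then $\|X\|_2\le\frac12$ and $\ip CX=\ip{\widehat C}{\widehat X}$. The matrix $B_iX+XB_i$ is half the difference of the two matrices in \eqref{eq:dilform}, so $h_{\cB}(X)\le\|\widehat X\|_{\sK}^2$. For $\widehat Y=\frac13\diag(Y,-Y)$,
\[
\ip{\widehat C}{\widehat Y}+\|\widehat Y\|_{\sK}^2=\tfrac13\ip CY+\tfrac19h_{\cB}(Y)+\tfrac29\delta\|Y\|_F^2,
\]
and the inequality follows. If $\mathbb F=\mathbb R$, replace $X$ by its real part. This preserves $\ip CX$ and increases neither $\|X\|_2$ nor $h_{\cB}(X)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Minimization of $\varphi_{\cA}$}\label{alg:newton}
\begin{algorithmic}[1]
\Require A set $\cA$ with $\|\cA\|^2\le n$, and parameters $\kappa\ge2$, $0<\zeta\le1$, $p$.
\Ensure A nonsingular matrix $S$.
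\State Put $\nu=(\zeta/(2n\kappa^4))^{1/2}$, $R=8\log(1/\nu)$, $\delta=\zeta/(8nR)$, $\cA_+=\cA\cup\{\nu I\}$, $S=I$.
\For{$\lceil12\gamma R\log(2nR/\zeta)\rceil$ iterations}
\State Compute $X$ by Lemma~\ref{lem:step} for $\cB=S^*\cA_+S$, $C=D(\cB)-I$ and $h=\nu^{-5}$.
\State Replace $S$ by $Se^{X/2}$, unless this increases $\varphi_{\cA_+}$.
\State Raise to $\nu^3$ each singular value of $S$ that is smaller than $\nu^3$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:newton}, Lemma~\ref{lem:step} is called with failure probability $p'=(p\nu/m)^{c_1}$, and $\gamma$ is the corresponding number. The iteration count is polylogarithmic in $m/(\nu p')$. Hence, for a large absolute constant $c_1$, all calls succeed with probability at least $1-p$. The next theorem does not assume that $\cA$ is balanceable.

\begin{theorem}\label{thm:newton}
Algorithm~\ref{alg:newton} takes $\tO(m)$ matrix operations, and its output satisfies $\|S\|_2\le\nu^{-2}$. With probability at least $1-p$,
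\[
\varphi_{\cA}(S)+\nu^2\|S^*S\|_F^2\le\varphi_{\cA}(S_\circ)+\zeta
\]
for every $S_\circ$ whose singular values lie in $[1/\kappa,\kappa]$.
\end{theorem}

\begin{proof}
The left side is $F(S)$, where $F=\varphi_{\cA_+}$. Note that $\nu^{-2}\ge32n$, $\kappa\le1/\nu$ and $F(I)=\|\cA_+\|^2\le2n$.

We first bound the iterates. Let $\lambda_j$ be the eigenvalues of $SS^*$. Since $\frac12\nu^2\lambda^2-\log\lambda\ge\log\nu$,
\begin{equation}\label{eq:coercive}
F(S)\ge\tfrac12\nu^2\|S\|_2^4-n\log(1/\nu).
\end{equation}
Thus $F(S)\le2n$ implies $\|S\|_2^4\le2n(2+\log(1/\nu))\nu^{-2}\le\nu^{-8}$. With the eigenvectors of $SS^*$ held fixed,
\[
F=\sum_{j,k}a_{jk}\lambda_j\lambda_k-\sum_j\log\lambda_j,\qquad a_{jk}\ge0,\quad\sum_{j,k}a_{jk}=\|\cA_+\|^2 .
\]
As long as all $\lambda_k\le\nu^{-4}$, we have $\partial F/\partial\lambda_j\le4n\nu^{-4}-1/\lambda_j$, which is negative for $\lambda_j\le\nu^6$. So line 5 does not increase $F$. By induction, $F$ never increases, and after every iteration the singular values of $S$ lie in $[\nu^3,\nu^{-2}]$. In particular $h=\nu^{-5}$ is a valid bound in line 3, and the cost is as claimed.

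Now assume that all calls succeed. Fix $S_\circ$, and suppose that $E=F(S)-F(S_\circ)\ge\zeta/2$ at the start of an iteration. Write $S_\circ=Se^{X_\circ/2}Q$ with $Q$ unitary. Both $S^{-1}S_\circ$ and its inverse have norm at most $\nu^{-4}$, so $\|X_\circ\|_2\le R$. Let $Y=X_\circ/(2R)$. By \eqref{eq:model} and convexity,
\[
\ip CY+\tfrac13h_{\cB}(Y)\le F(Se^{Y/2})-F(S)\le-\frac E{2R}.
\]
Since $\delta n\le E/(4R)$, Lemma~\ref{lem:step} and \eqref{eq:model} give
\[
F(Se^{X/2})-F(S)\le\ip CX+h_{\cB}(X)\le-\frac E{12\gamma R}.
\]
Initially $E\le2n+n\log(1/\nu)\le nR$, by \eqref{eq:coercive}. Hence $E\le\zeta/2$ at termination. Finally, $F(S_\circ)\le\varphi_{\cA}(S_\circ)+\nu^2n\kappa^4=\varphi_{\cA}(S_\circ)+\zeta/2$.
\end{proof}

\subsection{Balancing and operator scaling}
We allow a small perturbation of the input. The exact case is $\cA=\cA^0$.

\begin{theorem}\label{thm:bal}
Let $\cA^0$ be $\kappa$-balanceable, let $0<\eta\le\frac14$, and suppose that
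$\|\cA-\cA^0\|\le(\eta/(n\kappa))^{30}\|\cA^0\|$.
From $\cA$ one can compute, in $m\log^{O(1)}(mn\kappa/(\eta p))$ matrix operations, a matrix $S$ such that, with probability at least $1-p$,
\[
\cond(S)\le20n\kappa^2\qquad\text{and}\qquad\|S^*\cA S-\cB^0\|\le\eta
\]
for some balanced set $\cB^0$ congruent to $\cA^0$.
\end{theorem}

\begin{proof}
Multiply both sets by the same scalar so that $\|\cA\|^2=n/2$. Then $n/4\le\|\cA^0\|^2\le n$. Let $S_\circ$ balance $\cA^0$, with $\cond(S_\circ)\le\kappa$. A balanced set has squared norm $n/2$. So the smallest singular value of $S_\circ$ is at most $2^{1/4}$ and the largest is at least $2^{-1/4}$. All of them therefore lie in $[1/(2\kappa),2\kappa]$.

Run Algorithm~\ref{alg:newton} with $2\kappa$ and $\zeta=\eta^2/12$, so that $\nu^2=\zeta/(32n\kappa^4)$. Put $\varrho=(\eta/(n\kappa))^{30}$. As $2\cdot12^5\cdot32^4<4^{20}$, we have $2n\varrho\nu^{-8}\le\zeta$. Thus for every nonsingular $S'$ with $\|S'\|_2\le\nu^{-2}$,
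\[
\|S'^*(\cA-\cA^0)S'\|\le\sqrt n\,\varrho\nu^{-4}\le\eta/2,\qquad
|\varphi_{\cA}(S')-\varphi_{\cA^0}(S')|\le2n\varrho\nu^{-8}\le\zeta .
\]
This applies to $S_\circ$ and to the output $S$. By Theorem~\ref{thm:newton},
\[
\big(\varphi_{\cA^0}(S)-\varphi_{\cA^0}(S_\circ)\big)+\nu^2\|S^*S\|_F^2\le3\zeta .
\]
By Lemma~\ref{lem:KN}, the first term is nonnegative, and $S^*\cA^0S$ is within $\sqrt{3\zeta}=\eta/2$ of a balanced set congruent to $\cA^0$. This proves the distance bound. The second term gives $\|S\|_2^4\le96n\kappa^4$. Hence \eqref{eq:near} and \eqref{eq:cond} yield $\cond(S)\le2\sqrt n\,\|S\|_2^2\le20n\kappa^2$.
\end{proof}

\begin{theorem}\label{thm:os}
Suppose that the operator scaling problem for $\cA\subset\mathbb F^{n\times n}$ has a solution whose two factors have condition numbers at most $\kappa$. Let $0<\epsilon\le1$. In $m\log^{O(1)}(mn\kappa/(\epsilon p))$ matrix operations one can compute $S_1,S_2$ such that, with probability at least $1-p$, the matrices $B_i=S_1^*A_iS_2$ satisfy
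\[
\Big\|\sum_iB_iB_i^*-I\Big\|_2\le\epsilon,\qquad\Big\|\sum_iB_i^*B_i-I\Big\|_2\le\epsilon .
\]
\end{theorem}

\begin{proof}
Normalize $\|\cA\|^2=n$, and let $\widehat\cA$ consist of the matrices $\bsmat0&A_i\\0&0\esmat$ of order $2n$. For $S=\diag(S_1,S_2)$,
\[
D(S^*\widehat\cA S)=\diag\Big(\sum_iB_iB_i^*,\ \sum_iB_i^*B_i\Big).
\]
Multiply the factors of the assumed solution by reciprocal scalars so that their norms agree. Their direct sum $S_\circ$ balances $\widehat\cA$ and has $\cond(S_\circ)\le\kappa$. As in the previous proof, its singular values lie in $[1/(2\kappa),2\kappa]$.

Run Algorithm~\ref{alg:newton} on $\widehat\cA$ with $2\kappa$ and $\zeta=\epsilon^2/16$. Partition $G=SS^*$ into four blocks of order $n$. Then
\[
\varphi_{\widehat\cA}(S)=\sum_i\tr(A_i^*G_{11}A_iG_{22})-\log\det G .
\]
By Fischer's inequality $\det G\le\det G_{11}\det G_{22}$, the value does not increase when $S$ is replaced by $\diag(G_{11}^{1/2},G_{22}^{1/2})$. Return these two blocks. By Lemma~\ref{lem:KN}, the scaled set is within $\epsilon/4$ of a balanced set, and \eqref{eq:near} finishes the proof.
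\end{proof}

\section{Solving the NOGJBD problem}\label{sec:jbd}
From now on $\mathbb F=\mathbb R$. We first describe the null space of a balanced set, then compute near-null spaces, and finally determine a block diagonalizer.

\subsection{The null space of a balanced set}
Expanding the squares gives
\[
\|\cL_{\cB}Z\|^2=\tr\big(D(\cB)ZZ^T\big)-2\sum_i\tr(B_i^TZB_iZ).
\]
The last sum is unchanged when $Z$ is transposed. Therefore
\begin{equation}\label{eq:transp}
\|\cL_{\cB}Z\|^2-\|\cL_{\cB}Z^T\|^2=\tr\big((D(\cB)-I)(ZZ^T-Z^TZ)\big).
\end{equation}
So for a balanced set, transposition commutes with $\cL_{\cB}^T\cL_{\cB}$ and preserves $\mathscr N(\cB)$. For every set we also have $\|\cL_{\cB}\|^2\le2\|D(\cB)\|_2\le4\|\cB\|^2$.

\begin{definition}
The \emph{gap} of a balanceable set $\cA$ is the smallest nonzero singular value of $\cL_{\cB}$, where $\cB$ is a balanced set congruent to $\cA$. If $\cL_{\cB}=0$, the gap is $1$.
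\end{definition}

By Lemma~\ref{lem:KN}, the gap does not depend on the choice of $\cB$. It is positive and invariant under congruence.

\begin{lemma}\label{lem:orth}
Let $\cB$ be balanced. If $W^T\cB W$ is $\tau_n$-block diagonal for a nonsingular $W$, then the same holds for an orthogonal $W$.
\end{lemma}

\begin{proof}
Let $\cC=W^T\cB W$, and regard $\varphi_{\cC}$ as a function of $G=SS^T$. It has a minimizer by Lemma~\ref{lem:KN}. Let $\Sigma_j$ be the diagonal matrix that is $-I$ on the $j$th block and $I$ elsewhere. Since $\Sigma_j\cC\Sigma_j=\cC$, the set of minimizers is invariant under $G\mapsto\Sigma_jG\Sigma_j$.

The geometric mean of $G=SS^T$ and $G'=Se^XS^T$ is $G\#G'=Se^{X/2}S^T$. It is symmetric in its arguments and commutes with congruences \cite[Chapter~4]{Bhatia}. By the convexity in \eqref{eq:exp}, the mean of two minimizers is a minimizer. Starting from any minimizer, replace $G$ by $G\#(\Sigma_jG\Sigma_j)$ for $j=1,2,\dots$ in turn. Each replacement makes $G$ commute with $\Sigma_j$ and keeps it commuting with the earlier ones. The final $G$ is a $\tau_n$-block diagonal minimizer. Then $G^{1/2}\cC G^{1/2}$ is balanced and $\tau_n$-block diagonal. By Lemma~\ref{lem:KN}, it is orthogonally congruent to $\cB$.
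\end{proof}

Generic elements of a null space are used in \cite{MM,CL}. We need a version that also bounds the separation of the eigenvalues.

\begin{lemma}\label{lem:gap}
Let $\cB$ be balanced. Let $Z$ be a standard Gaussian element of the space $\mathscr S$ of symmetric matrices in $\mathscr N(\cB)$, with the Frobenius inner product. Almost surely, the eigenspaces of $Z$ give a solution to the NOGJBD problem for $\cB$. Moreover, for $\rho\ge1$ and $g>0$,
\[
\mathbb P\big(\|Z\|_F\le\rho\text{ and two distinct eigenvalues of $Z$ differ by at most }g\big)\le4\rho n^{3/2}g .
\]
\end{lemma}

\begin{proof}
The space $\mathscr S$ consists of the symmetric matrices that commute with every $B_i$. The eigenspaces of such a matrix block diagonalize $\cB$, and its spectral projectors belong to $\mathscr S$. Let $t$ be the maximum number of blocks in the NOGJBD problem. By Lemma~\ref{lem:orth}, some element of $\mathscr S$ has $t$ distinct eigenvalues, and none has more. The polynomial $\det[\tr Z^{j+k}]_{j,k=0}^{t-1}$ is the Gram determinant of $I,Z,\dots,Z^{t-1}$. It is nonzero exactly when $Z$ has at least $t$ distinct eigenvalues. It does not vanish identically on $\mathscr S$, which proves the first claim.

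Order the eigenvalues as $\lambda_1\ge\dots\ge\lambda_n$, fix $k<n$, and put
\[
\mathscr E=\{Z\in\mathscr S:\ \|Z\|_F\le\rho,\ 0<\lambda_k(Z)-\lambda_{k+1}(Z)\le g\}.
\]
For $Z\in\mathscr E$, let $P(Z)\in\mathscr S$ be the spectral projector for $\lambda_1,\dots,\lambda_k$. For $u\ge0$, let $\Psi_u(Z)=Z+uP(Z)$. Ky Fan's maximum principle gives $\ip{Z-Z'}{P(Z)-P(Z')}\ge0$. So $\Psi_u$ does not decrease distances, and hence does not decrease Lebesgue measure on $\mathscr S$. For $u\le u_0=1/(2\rho\sqrt n)$,
\[
\|\Psi_u(Z)\|_F^2-\|Z\|_F^2\le2u\rho\sqrt n+u^2n\le\tfrac54 .
\]
Thus $\mathbb P(\Psi_u(\mathscr E))\ge e^{-5/8}\,\mathbb P(\mathscr E)\ge\frac12\mathbb P(\mathscr E)$. On $\Psi_u(\mathscr E)$ we have $\lambda_k-\lambda_{k+1}\in(u,u+g]$. These sets are therefore disjoint for $u=0,g,2g,\dots$, and at least $u_0/g$ of these values lie in $[0,u_0]$. It follows that $\mathbb P(\mathscr E)\le2g/u_0=4\rho\sqrt n\,g$. Sum over $k$.
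\end{proof}

\subsection{Computing a near-null space}
For a nearly balanced set, \eqref{eq:transp} lets us treat $\cL_{\cB}$ by the same construction as the Newton step.

\begin{lemma}\label{lem:solve}
Let $0<\delta\le1$, $0<\xi<1$ and $\|D(\cB)-I\|_2\le\delta/2$. Put $\sK_{\cB}=\cL_{\cB}^T\cL_{\cB}+\delta\sI$. One can construct a symmetric operator $\sR$ on $\mathbb R^{n\times n}$ such that, with probability at least $1-p$,
\[
(1-\xi)\sK_{\cB}^{-1}\preceq\sR\preceq\sK_{\cB}^{-1}.
\]
The construction and each application of $\sR$ take $\tO(m)$ matrix operations.
\end{lemma}

\begin{proof}
Let $\Delta$ be defined by \eqref{eq:dil}, and let $\sK=\Delta+\frac\delta2\sI$. Split $Z=Z_s+Z_a$ into its symmetric and skew-symmetric parts, and put
\[
\iota Z=\diag(Z_s+\ii Z_a,\ Z_s-\ii Z_a)\in\mathbb H_{2n}.
\]
Then $\iota^T\iota=2\sI$. The equality case of \eqref{eq:dilform} gives
\[
\ip{\iota Z}{\Delta\iota Z}=\|\cL_{\cB}Z_s\|^2+\|\cL_{\cB}Z_a\|^2=\tfrac12\big(\|\cL_{\cB}Z\|^2+\|\cL_{\cB}Z^T\|^2\big).
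\]
By \eqref{eq:transp}, this differs from $\|\cL_{\cB}Z\|^2$ by at most $\frac\delta2\|Z\|_F^2$. Hence
$\frac12\iota^T\sK\iota\preceq\sK_{\cB}\preceq\frac32\iota^T\sK\iota$.

The range of $\iota$ is the common fixed space of two maps on $\mathbb H_{2n}$. One is conjugation by $\diag(I,-I)$. The other is conjugation by $\bsmat0&I\\I&0\esmat$ followed by complex conjugation. The first negates every $H_i$, and the second exchanges $H_i$ and $H_{m+i}$, so both commute with $\Delta$. The range of $\iota$ is therefore invariant under $\sK$, and $(\iota^T\sK\iota)^{-1}=\frac14\iota^T\sK^{-1}\iota$.

With $\sM$ from Theorem~\ref{thm:box}(2), the operator $\sM'=\frac16\iota^T\sM\iota$ thus satisfies $(3\gamma)^{-1}\sK_{\cB}^{-1}\preceq\sM'\preceq\sK_{\cB}^{-1}$. Take $\sR=\sum_{j<k}(\sI-\sM'\sK_{\cB})^j\sM'$ with $k=\lceil3\gamma\log(1/\xi)\rceil$. The claim follows from
\[
\sK_{\cB}^{1/2}\sR\sK_{\cB}^{1/2}=\sI-\big(\sI-\sK_{\cB}^{1/2}\sM'\sK_{\cB}^{1/2}\big)^k.\qedhere
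\]
\end{proof}

The next theorem supplies the kind of subspace that the algorithms of \cite{CL} take from a full singular value decomposition. It assumes no block structure, so it applies at any noise level for which the noisy set is $\kappa$-balanceable.

\begin{theorem}\label{thm:svd}
Let $\cA$ be real and $\kappa$-balanceable, let $1\le\ell\le n^2$, and let $0<\delta,\xi\le1$. With $\tO(\ell m/\xi)$ matrix operations and $O(\ell^2n^2)$ further flops, one can compute $\cB=S^T\cA S$ and orthonormal matrices $Z_1,\dots,Z_\ell$ with the following property. With probability at least $1-p$, $\|D(\cB)-I\|_2\le\delta/2$, and every $Z$ in the span of the $Z_j$ satisfies
\[
\sum_i\|B_iZ-Z^TB_i\|_F^2\le\big((1+\xi)\sigma_{n^2-\ell+1}^2+\delta\big)\|Z\|_F^2 .
\]
Here $\sigma_{n^2-\ell+1}$ is the $\ell$th smallest singular value of $\cL_{\cB}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:bal} with $\eta=\delta/8$, and then Lemma~\ref{lem:solve} with $\xi'=\xi/5$, each with failure probability $p/3$. Let $\mu$ be the $\ell$th smallest eigenvalue of $\sR^{-1}$. Then
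\[
\sK_{\cB}\preceq\sR^{-1}\preceq5\sI,\qquad(1+\xi')\mu\le(1+\xi/2)(\sigma_{n^2-\ell+1}^2+\delta).
\]
Let $\Omega$ be an $n^2\times\ell$ standard Gaussian matrix, and orthonormalize the columns of $\sR^k\Omega$.

Write $\Omega$ in an orthonormal eigenbasis of $\sR$, and let $\Omega_1$ consist of the rows for the $\ell$ largest eigenvalues. The norm of each row of $\Omega_1^{-1}$ is distributed as the reciprocal of the modulus of a standard normal variable. So $\chi=\|\Omega\|_2\|\Omega_1^{-1}\|_2\le(n/p)^{O(1)}$ with probability at least $1-p/3$. For $Z=\sR^k\Omega x$ we have $\|Z\|_F\ge\mu^{-k}\|\Omega_1x\|_2$. The component of $Z$ along the eigenvalues of $\sR^{-1}$ above $(1+\xi')\mu$ thus has norm at most $\chi(1+\xi')^{-k}\|Z\|_F$. Hence, if $\|Z\|_F=1$,
\[
\|\cL_{\cB}Z\|^2+\delta\le\ip Z{\sR^{-1}Z}\le(1+\xi')\mu+5\chi^2(1+\xi')^{-2k}.
\]
For some $k=O(\xi^{-1}\log(n/(\delta p)))$ the last term is at most $\delta/2$, and the bound follows.
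\end{proof}

\subsection{Computing a block diagonalizer}
Algorithm~\ref{alg:jbd} balances the set, projects a random matrix onto the null space, and computes one symmetric eigenvalue decomposition.

\begin{algorithm}[ht]
\caption{NOGJBD by balancing}\label{alg:jbd}
\begin{algorithmic}[1]
\Require A real set $\cA$, and parameters $\kappa\ge1$, $0<\sigma,\epsilon\le1$, $p$.
\Ensure A partition $\tau_n$ and a nonsingular matrix $W$.
\State Put $\rho=2n/\sqrt p$, $g=p/(16\rho n^{3/2})$, $\xi=\epsilon g/(81\rho(20n\kappa^2)^2)$, $\delta=\xi\sigma^2$, $\eta=\xi\delta$.
\State Compute $S$ by Theorem~\ref{thm:bal} with failure probability $p/4$, and put $\cB=S^T\cA S$.
\State Construct $\sR$ by Lemma~\ref{lem:solve} with failure probability $p/4$.
\State Draw a standard Gaussian $\Omega\in\mathbb R^{n\times n}$, and let $Z$ be the symmetric part of $\delta\sR\Omega$.
\State Compute $Z=Q\Lambda Q^T$ with ordered eigenvalues. Obtain $\tau_n$ by cutting the list wherever two consecutive eigenvalues differ by more than $g/2$.
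\State Return $\tau_n$ and $W=SQT$, where $T=\Bdiag_{\tau_n}(Q^TS^TSQ)^{-1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $0<\sigma,\epsilon\le1$, and let $\cA^0$ be a real $\kappa$-balanceable set with gap at least $\sigma$. Suppose that $\cA=\cA^0$, or more generally that
\[
\|\cA-\cA^0\|\le\big(\epsilon\sigma p/(n\kappa)\big)^c\,\|\cA^0\| .
\]
Then Algorithm~\ref{alg:jbd} takes $m\log^{O(1)}(mn\kappa/(\sigma\epsilon p))$ matrix operations, and with probability at least $1-p$:
\begin{enumerate}
\item[(1)] $\tau_n$ is the partition of an exact solution to the NOGJBD problem for $\cA^0$, so it has the maximum number of parts;
\item[(2)] $\Bdiag_{\tau_n}(W^TW)=I$ and $\cond(W)\le400n^2\kappa^4$;
\item[(3)] $f(\tau_n,W)\le\epsilon^2\|\cA\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The numbers $\xi,\delta,\eta$ are bounded below by a fixed power of $\epsilon\sigma p/(n\kappa)$. This gives the cost, and it shows that Theorem~\ref{thm:bal} applies when $c$ is large. Assume that line 2 succeeds. Then $\|\cB-\cB^0\|\le\eta$ for a balanced set $\cB^0$ congruent to $\cA^0$, which we fix before $\Omega$ is drawn. By \eqref{eq:near}, $\|D(\cB)-I\|_2\le4\eta\le\delta/2$, so Lemma~\ref{lem:solve} applies. Assume that line 3 succeeds as well.

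Write $\cL=\cL_{\cB}$ and $\cL_0=\cL_{\cB^0}$. Let $\Pi$ be the orthogonal projector onto $\mathscr N(\cB^0)$. Since $\|\cL_0\|\le\sqrt2$ and $\|\cL-\cL_0\|\le2\eta$, we have $\|\cL^T\cL-\cL_0^T\cL_0\|\le7\eta$. Compare $\delta\sR$ in turn with $\delta(\cL^T\cL+\delta\sI)^{-1}$, with $\delta(\cL_0^T\cL_0+\delta\sI)^{-1}$ and with $\Pi$. This gives
\[
\|\delta\sR-\Pi\|\le\xi+7\eta/\delta+\delta/\sigma^2=9\xi .
\]
Let $Z^0$ be the symmetric part of $\Pi\Omega$. Because $\Pi$ commutes with transposition, $Z^0$ is a standard Gaussian element of the space $\mathscr S$ of Lemma~\ref{lem:gap} for $\cB^0$. By Markov's inequality, $\mathbb P(\|\Omega\|_F>\rho)\le p/4$, and $\|Z^0\|_F\le\|\Omega\|_F$. So Lemma~\ref{lem:gap} shows that, outside a further event of probability $p/2$, the eigenspaces of $Z^0$ solve the NOGJBD problem for $\cB^0$, its distinct eigenvalues differ by more than $g$, and
\[
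\|Z-Z^0\|_F\le9\xi\rho<g/4 .
\]
By Weyl's inequality, line 5 recovers the multiplicities of the eigenvalues of $Z^0$. This proves (1).

The normalization in (2) holds by construction. The singular values of $T$ lie between $1/\|S\|_2$ and $\|S^{-1}\|_2$. So $\cond(W)\le\cond(S)^2$, which proves (2).

For (3), let $\Lambda^0$ be the diagonal matrix of the ordered eigenvalues of $Z^0$, and put $Z'=Q\Lambda^0Q^T$. The Hoffman--Wielandt inequality gives $\|Z'-Z\|_F\le\|Z-Z^0\|_F$, so $\|Z'-Z^0\|_F\le18\xi\rho$. Taking the commutator with $\Lambda^0$ multiplies each off-diagonal block by a number of modulus greater than $g$. Therefore
\[
g\,\|\OffBdiag_{\tau_n}(Q^T\cB^0Q)\|\le\|\cL_0Z'\|=\|\cL_0(Z'-Z^0)\|\le26\xi\rho,
\]
and so $\|\OffBdiag_{\tau_n}(Q^T\cB Q)\|\le27\xi\rho/g$. Finally, $\|S\|_2^2\|\cA\|\ge\|\cB\|\ge\sqrt{n/2}-\eta\ge\frac13$. It follows that
\[
f(\tau_n,W)^{1/2}\le\|S^{-1}\|_2^2\,\frac{27\xi\rho}g\le\cond(S)^2\,\frac{81\xi\rho}g\,\|\cA\|\le\epsilon\|\cA\|.\qedhere
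\]
\end{proof}

\begin{remark}
\begin{enumerate}
\item The bound on $\cond(W)$ does not depend on $\epsilon$. So the small residual cannot be the result of $W$ approaching a singular matrix.
\item The theorem on random elements of $\mathscr N(\cA)$ in \cite{CL} assumes that all solutions are equivalent. Theorem~\ref{thm:main} has no such hypothesis.
\item Not every set is balanceable. For the pair $\bsmat0&1\\1&0\esmat,\bsmat0&0\\0&1\esmat$, the null space is spanned by $I$ and a nonzero nilpotent matrix. No similar copy of this space is closed under transposition, so \eqref{eq:transp} rules out a balancing. Theorems~\ref{thm:svd} and~\ref{thm:main} do not cover such sets.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:con}
We have shown that balancing and operator scaling, when they have a solution with condition number at most $\kappa$, need only $m$ matrix operations up to a factor polylogarithmic in the dimensions, $\kappa$ and the reciprocal accuracy. The same is true of the NOGJBD problem for balanceable sets, with the gap also entering through its logarithm. All these results rest on one multilevel splitting, built from random products of unitary matrices, which is stable in both the energy norm and the spectral norm.

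The results are bounds in exact arithmetic. The constants and the powers of the logarithm are large, and we report neither numerical experiments nor a rounding error analysis. The cost is nearly cubic only when $\log\kappa$ and $\log(1/\sigma)$ are small compared with every power of $n$. Theorem~\ref{thm:svd} concerns $\cL$ after balancing, and not the singular values in the original basis. A practical version of the Newton step, and the treatment of sets that cannot be balanced, are left for further work.

\end{document}
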